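# Sector-Bound Nonlinearity Accelerates Distributed Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doostmohammadian and Rabiee add momentum to gradient tracking for speed and treat link nonlinearity as a defect to be tolerated. We ask whether the nonlinearity can itself supply the speed, and prove that it can. With ideal links, no choice of tracking rate or momentum takes their dynamics beyond the order of the spectral gap. With logarithmically quantized links, the time scale is instead the maximum-norm size of the Laplacian pseudoinverse, up to a factor $\ln n$, on every fixed strongly connected weight-balanced digraph. On the directed ring this reduces the cost from $\Omega(n^2)$ to $O(n\ln n)$ rounds per digit of accuracy. If both variables are quantized, the bound holds down to an unavoidable quantization floor. If only the tracker is quantized and momentum is used, convergence is exact. Local costs may be non-convex. We also characterize the monotone sector-bound maps that accelerate the underlying tracker dynamics: they are those that stay away from linear maps at every scale.

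**Highlights**

- Quantizing the links can make gradient tracking faster by a factor $n/\ln n$, with no inner loop or extra state.
- The network dependence is optimal up to $\ln n$ on each graph.
- On directed rings, the worst-case decay time of a zero-sum tracker is either $\Theta(n)$ or $\Omega(n^2)$, according to an explicit property of the link map.

## 1. Introduction

Agents that minimize a sum of costs over a network usually exchange rounded or clipped values. The HBNP-GT dynamics of Doostmohammadian and Rabiee [1] models this by a sector-bound map on the links of a weight-balanced (WB) digraph, and adds momentum for acceleration. The aim there is to lose nothing relative to ideal links. We ask whether the same dynamics can be *much faster* over imperfect links than over perfect ones.

Existing rates for gradient tracking (GT) are stated through a spectral gap [3,4]. This includes recent full-spectrum bounds [5] and multi-gossip methods that are optimal over a class of digraphs [6]. On the directed ring these gaps have order $n^{-2}$. For log-quantized GT, Doostmohammadian and Pequito [2] leave the rate for future work, and their simulations favour finer quantizers. Work on quantized consensus gives limit sets and convergence times [7–10]. Liu and Chen [11] remark that nonlinear protocols can appear faster than linear ones. Inner averaging loops can avoid the spectral gap [12], but they change the algorithm. To our knowledge, no earlier result shows that a fixed memoryless sector-bound link improves the order of the network dependence of GT.

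The mechanism comes from conservation laws. On the directed ring, $\dot z=-Lg(z)$ is the upwind scheme for $z_t+g(z)_y=0$. A linear flux carries a profile around the ring almost unchanged, while a nonlinear flux forms shocks that destroy it [13]. A logarithmic quantizer remains nonlinear at arbitrarily small amplitudes, so this dissipation persists as the tracker tends to zero.

We borrow two tools from that theory. Lemma 1 is Kruzhkov's entropy inequality in the discrete form of Crandall and Majda [14,15]. The functional in Theorem 4 is a graph analogue of the interaction identities of compensated compactness [16–18]. The singular-value gap in that theorem is due to Chatterjee [19], who showed that it governs time averages of Markov chains.

Our contributions are as follows.

(i) HBNP-GT with both variables log-quantized reaches its quantization floor on the time scale $T\ln n$, where $T=\|L^\dagger\|_{\infty\to\infty}$ (Theorem 1).

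(ii) With momentum, quantizing only the tracker gives exact convergence on the same time scale (Theorem 2).

(iii) Ideal links cannot improve on the order of the spectral gap, and no sector-bound link improves on $T$ (Theorem 3).

(iv) We determine which link maps accelerate the zero-sum tracker dynamics (Theorem 4).

Section 2 sets up the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

*Notations:* An array $y\in\mathbb R^{n\times m}$ has one row $y_i$ per node. Scalar maps, including $u^+=\max\{u,0\}$, act entrywise.

| Symbol | Description |
|---|---|
| $\bar y$, $J$ | mean row of $y$; averaging matrix $\frac1n\mathbf 1\mathbf 1^\top$ |
| $\lVert y\rVert$, $\lvert y\rvert$ | largest absolute entry; Euclidean norm |
| $\alpha$, $\beta$, $\epsilon$ | tracking rate; momentum rate; $\epsilon=1-\beta$ |
| $C$, $c$ | positive absolute constants that may change between lines |
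| $c_0$ | a sufficiently small absolute constant, on which $C$ does not depend |

## 2. Terminology and Problem Statement

The $n\ge2$ nodes minimize $F=\frac1n\sum_i f_i$ over $\mathbb R^m$. We use a uniform version of the Hessian condition in [1].

**Assumption 1.** Each $f_i$ is $C^2$ with $\mu_iI\preceq\nabla^2f_i\preceq\zeta I$, where $\mu_i\ge-\zeta$ and $\mu:=\frac1n\sum_i\mu_i>0$.

Some $\mu_i$ may be negative. Let $x^*$ be the minimizer and $\chi=\zeta/\mu$.

**Assumption 2.** The network is fixed, strongly connected and WB, with weights $w_{ij}\ge0$.

Write $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$, $d_i=\sum_jw_{ij}$ and $d=\max_id_i$. Then $L\mathbf 1=L^\top\mathbf 1=0$, and the pseudoinverse satisfies $L^\dagger L=LL^\dagger=I-J$. We use three network parameters:

- $\lambda$ is the least real part of a nonzero eigenvalue of $L$.
- $\sigma$ is the least nonzero singular value of $L$.
- $T=\max_{\|y\|=1}\|L^\dagger y\|$. We put $T_*=T\ln(2n)$.

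Since $\|Ly\|\le2d\|y\|$, we have $2dT\ge1$. The identity
$$\frac1t\int_0^te^{-sL}ds-J=\frac1tL^\dagger(I-e^{-tL})$$
shows that $T$ controls the *time averages* of ideal consensus. These can settle long before the trajectory does.

**Assumption 3.** Each link map $g$ is odd and non-decreasing, with $0\le g(u)\le\overline\kappa u$ for $u\ge0$.

We write $\gamma\in g(u)$ for $g(u-)\le\gamma\le g(u+)$. The main example is the quantizer of [1],
$$Q(u)=\operatorname{sgn}(u)\exp\big(\rho\operatorname{round}(\rho^{-1}\ln|u|)\big),\qquad 0<\rho\le\tfrac18 .$$
Its *levels* are the numbers $r=e^{k\rho}$, $k\in\mathbb Z$. It equals $r$ on the *cell* $(re^{-\rho/2},re^{\rho/2})$, and every $\gamma\in Q(u)$ satisfies $|\gamma-u|\le0.6\rho|u|$.

We divide the time variable of [1] by $1-\beta$, so that momentum cannot simply speed up the clock. For a step $h>0$ let $[t]=h\lfloor t/h\rfloor$, and for $h=0$ let $[t]=t$. With $\alpha>0$ and $0\le\beta<1$, HBNP-GT reads
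$$\begin{aligned}
\dot x&=-L\xi-\alpha z([t]), &\xi(t)&\in g_x(x([t])),\\
\tfrac{d}{dt}\big(z-\nabla f(x)\big)&=-\epsilon L\gamma, &\gamma(t)&\in g_z(z([t])).
\end{aligned}\tag{1}$$
Here $\nabla f(x)$ has rows $\nabla f_i(x_i)$. For $h>0$ the messages are held constant between grid times, and (1) interpolates the Euler iteration with one communication round per step. For $h=0$ it is a differential inclusion with global solutions [20], and our upper bounds hold for all of them.

We initialize $z(0)=\nabla f(x(0))$. (The choice $z(0)=0$ printed in [1] gives the tracking identity only if the initial gradients sum to zero.) Put $q_i=\nabla f_i(x_i)-\nabla f_i(x^*)$ and $v=z-q$. Then
$$\dot v=-\epsilon L\gamma,\qquad \bar v=0 .\tag{2}$$
The problem is to find how the decay of the residual
$$\mathcal R(t)=\|x(t)-x^*\|+\tfrac{\rho}{\zeta}\|z(t)\|$$
depends on the network and on the link maps.

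## 3. Acceleration by Link Nonlinearity and Convergence Results

We start with two lemmas on scalar states. Let $v(t)\in\mathbb R^n$ be absolutely continuous with $\dot v=-L\gamma$. Call a pair $(k,\ell)$ *ordered* if $(v_i-k)(\gamma_i-\ell)\ge0$ for all $i$ and almost all $t$.

**Lemma 1** (cf. [14,15]). *For an ordered pair there is an entrywise nonnegative defect $\mathsf m(t)$ such that, almost everywhere,*
$$\tfrac d{dt}(v-k)^+=-L(\gamma-\ell)^+-\mathsf m,\qquad \tfrac d{dt}(k-v)^+=-L(\ell-\gamma)^+-\mathsf m .$$
*In particular, $\frac d{dt}\sum_i(v_i-k)^+=-\sum_i\mathsf m_i\le0$.*

*Proof.* Let $s_i=1$ if $v_i>k$ or $\gamma_i>\ell$, and $s_i=0$ otherwise. Since $\dot v_i=0$ almost everywhere on $\{v_i=k\}$, we have $\frac d{dt}(v_i-k)^+=s_i\dot v_i$. Also $s_i(\gamma_i-\ell)=(\gamma_i-\ell)^+$ and $s_i(\gamma_j-\ell)\le(\gamma_j-\ell)^+$. This gives the first identity. Subtracting $\dot v=-L\gamma$ gives the second, and $\mathbf 1^\top L=0$ gives the last claim. ∎

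The next lemma is the source of the acceleration. It allows an error in the argument of the quantizer, which will absorb both the gradients and the sampling.

**Lemma 2.** *Suppose that, on an interval starting at $0$, we have $\dot v=-L\gamma$ with $\gamma\in Q(\hat v)$ and $\|\hat v-v\|\le p$. Then for $4\rho\le\eta\le\frac12$,*
$$\|v(t)\|\le\max\Big\{2e^{-\rho\eta t/(15T_*)}\|v(0)\|,\ \ \frac{50p}{\rho},\ \ (1+3\eta)|\bar v|\Big\}.\tag{3}$$
*If $p=0$, then $T_*$ can be replaced by $T$.*

*Proof.* The mean $\bar v$ is constant. Put $A=\max\{40p/\rho,\ |\bar v|/(1-\eta)\}$, and let $r\ge A$ be a level with $\|v(0)\|\le r$. We claim that $\|v\|\le r$ always, and that $\|v\|\le r':=e^{-\rho}r$ from time $15T_*/\eta$ on. As $Q$ is odd, it suffices to prove the upper bounds on $v$.

Let $r_\circ=re^{-\rho/2}$ be the jump between the two levels. Each of $r,r'$ is at distance more than $0.4\rho r\ge16p$ from the ends of its cell. Hence $(r,r)$, $(r',r')$ and $(r_\circ-p,r')$ are ordered. Lemma 1, applied to $\pm v$, gives $\|v\|\le r$, and therefore $\|\gamma\|\le r$.

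**Step I: no node stays high.** We have $|\gamma_j-v_j|\le p+0.6\rho(r+p)\le\rho r$, so $\bar\gamma\le(1-\eta+\rho)r$. Suppose that $v_i>r'$ throughout $[t_1,t_2]$. Then $\gamma_i\ge r'\ge(1-\rho)r$ there, and
$$\frac{\eta r}2(t_2-t_1)\le\int_{t_1}^{t_2}(\gamma_i-\bar\gamma)\,dt=\big(L^\dagger(v(t_1)-v(t_2))\big)_i\le2Tr .$$
So every window of length $\theta=5T/\eta$ contains, for each $i$, a time at which $v_i\le r'$.

If $v_i>r_\circ+p$, then $\gamma_i=r$ is maximal and $\dot v_i\le0$. No node can therefore cross $r_\circ+p$ upward. It follows that $v\le r_\circ+p$ for $t\ge\theta$.

**Step II: the mass above $r'$ vanishes.** Put
$$y=(v-r')^+,\qquad u=(v-r_\circ+p)^+,\qquad\psi=(\gamma-r')^+ .$$
Lemma 1 gives $\dot y\le-L\psi$ and $\dot u\le-L\psi$, with the *same* flux $\psi$.

Fix $t\ge\theta$. For each $i$ choose $t_i\in[t,t+\theta]$ with $y_i(t_i)=u_i(t_i)=0$. Integrate the inequality for $u_i$ up to $t_i$ and the one for $y_i$ after $t_i$. This gives
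$$y_i(t+\theta)\le u_i(t)-\int_t^{t+\theta}(L\psi)_i\,ds .$$
The integrals cancel on summing over $i$. Thus $Y=\sum_iy_i$ satisfies
$$Y(t+\theta)\le\sum_iu_i(t).\tag{4}$$

Let $\Delta=r_\circ-p-r'>15p$. We have $u_i(t)\le2p$, and $u_i>0$ implies $y_i>\Delta$. Hence $Y(t+\theta)\le\frac2{15}Y(t)\le e^{-2}Y(t)$.

Since $Y(\theta)<2n\Delta$, after $\lceil\frac12\ln 2n\rceil$ further windows we have $Y<\Delta$, and so $u=0$. By (4), $Y=0$ one window later, and it remains zero by Lemma 1. At most $3\ln2n$ windows were used, which proves the claim. If $p=0$, then $u(\theta)=0$ and two windows suffice.

**Step III: iteration.** Start from the least level that is at least $\max\{\|v(0)\|,A\}$. (If this maximum is zero, arbitrarily small levels give $v\equiv0$.) Apply the claim repeatedly while the current level is at least $A$. We obtain
$$\|v(t)\|\le\max\{e^{2\rho-\rho\eta t/(15T_*)}\|v(0)\|,\ e^\rho A\}.$$
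Finally, $e^{2\rho}\le2$, $40e^\rho\le50$ and $e^\rho/(1-\eta)\le1+3\eta$. ∎

Apply Lemma 2 to each column of (2), with Laplacian $\epsilon L$ and $\eta=\frac12$. If $\|v(t_0)\|\le V$, then as long as $\|z([t])-v(t)\|\le\rho V/100$ we have
$$\|v(t)\|\le V\max\big\{2e^{-\epsilon\rho(t-t_0)/(30T_*)},\ \tfrac12\big\}.\tag{5}$$

We first treat the algorithm of [1] with the same quantizer on both variables.

**Theorem 1.** *Let Assumptions 1–2 hold and $g_x=g_z=Q$. Suppose that*
$$\rho\le\frac1{240m\chi},\qquad\alpha\zeta\le\frac{c_0(1-\beta)\rho^6}{\sqrt m\,T_*},\qquad hd\le c_0\rho^2 .$$
*Then*
$$\frac1n\sum_i|x_i(t)-x^*|\le C\sqrt m\,\big(\mathcal R(0)+|x^*|\big)e^{-\alpha\mu t/2}+Cm\chi\rho\,|x^*| .$$
*If $x^*=0$, then $\mathcal R(t)\le Cm\,\mathcal R(0)e^{-\alpha\mu t/2}$.*

*Proof.* Let $\Theta=50T_*/(\epsilon\rho^3)$, rounded up to a multiple of $h$ if $h>0$. Since $h\le2T$, rounding at most doubles it, so $\sqrt m\,\alpha\zeta\Theta\le100c_0\rho^3$. Put $t_k=k\Theta$, $B=500\sqrt m\,\zeta/\rho$ and
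$$E_k=\max\{\|x(t_k)\|,\ \|x^*\|,\ \|v(t_k)\|/B\},\qquad D_k=|\bar x(t_k)-x^*| .$$

**Step I: bounds on two consecutive epochs.** Fix $E>E_k$. Consider the largest initial part of $[t_k,t_{k+2}]$ on which $\|x\|\le3E$ and $\|v\|\le3BE$. There we have
$$\|q\|\le4\sqrt m\,\zeta E,\qquad\|z\|\le4BE,\qquad\|\xi\|\le4E,\qquad\|\gamma\|\le5BE .$$
Let $s(t)=\alpha\int_{t_k}^tz([\tau])\,d\tau$ and $y=x+s$, so that $\dot y=-L\xi$. For small $c_0$,
$$\begin{aligned}
\|s\|&\le8\alpha\Theta BE\le\rho^2E/100,\\
\|x([t])-y(t)\|&\le\|s([t])\|+8hdE\le\rho^2E/50,\\
\|z([t])-v(t)\|&\le4\sqrt m\,\zeta E+10hdBE\le\rho BE/100 .
\end{aligned}$$
Thus (5) holds with $V=BE$. Lemma 2 with $\eta=4\rho$ gives, for each column $l$,
$$\max_i|y_{il}(t)|\le\max\big\{2e^{-4\rho^2(t-t_k)/(15T_*)}E,\ \rho E,\ (1+12\rho)|\bar y_l|\big\},$$
where $|\bar y_l|\le E$. Hence $\|x\|<3E$ and $\|v\|<3BE$, so these bounds persist on all of $[t_k,t_{k+2}]$.

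Let $E\downarrow E_k$. By the choice of $\Theta$, on $[t_{k+1},t_{k+2}]$ we have
$$\max_i|x_{il}|\le|\bar x_l|+13\rho E_k,\qquad\|v\|\le BE_k/2 .\tag{6}$$
In particular,
$$E_{k+1}\le D_{k+1}+|x^*|+E_k/2 .\tag{7}$$

**Step II: the mean takes an inexact gradient step.** If real numbers $u_i$ satisfy $\max_i|u_i|\le|\bar u|+\delta$, then $\frac1n\sum_i|u_i-\bar u|\le2\delta$. Indeed, by symmetry we may take $\bar u\ge0$, and the left side equals $\frac2n\sum_i(u_i-\bar u)^+$.

Apply this to (6), and use $\bar x=\bar y-\bar s$ with $\bar y$ constant. On $[t_{k+1},t_{k+2}]$ we get
$$\frac1n\sum_i|x_i(t)-\bar x(t_{k+1})|\le30m\rho E_k .\tag{8}$$
By (1) and (2), $\dot{\bar x}=-\frac\alpha n\sum_i\nabla f_i(x_i([t]))$. So $\bar x(t_{k+2})$ is obtained from $\bar x(t_{k+1})$ by a gradient step on $F$ of size $\alpha\Theta\le1/\zeta$, with error at most $30\alpha\Theta\zeta m\rho E_k$. With $b=\alpha\mu\Theta\le\frac12$ and $\omega=30m\chi\rho\le\frac18$, this gives
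$$D_{k+2}\le(1-b)D_{k+1}+b\omega E_k .\tag{9}$$

**Step III: solving the recursion.** By (7) and (9), the quantity $U_k=D_{k+1}+4b\omega E_k$ satisfies
$$U_{k+1}\le(1-b/2)U_k+4b\omega|x^*| .$$
Step I gives $U_0\le C\sqrt mE_0$. Iterating, and then using (7) again,
$$D_{k+1}\le C\sqrt m\,(1-b/2)^kE_0+8\omega|x^*|,\qquad E_k\le C\sqrt m\,(1-b/2)^kE_0+4|x^*| .$$
Also $E_0\le\mathcal R(0)+|x^*|$. The first assertion now follows from (8) for $t\ge t_1$, and from Step I for $t\le t_1$. The second follows because $\mathcal R\le C\sqrt mE_k$ on $[t_k,t_{k+1}]$. ∎

**Remark 1.** A floor of order $\rho|x^*|$ is unavoidable. Take $m=1$ and $f_i=\frac12(x-b_i)^2$, with half of the $b_i$ equal to $1+\rho/4$ and half equal to $1-\rho/4$. All $b_i$ lie in one cell, so $(x,z)=(b,0)$ is an equilibrium. Thus the exact convergence asserted in [1, Theorem 1] does not hold for $Q$ in general. We do not use that theorem.

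The floor disappears if the state link is ideal, but then the states receive no dissipation from the quantizer. Momentum provides a substitute. It permits a change of variables in which the curvature of the costs damps the states.

**Theorem 2.** *Let Assumptions 1–2 hold, with $g_x(u)=u$ and $g_z=Q$. Suppose that*
$$1-\beta\le\frac{c_0}{\sqrt m\,\chi},\qquad\alpha\zeta\le\frac{c_0\rho}{\sqrt m\,\chi T},\qquad hd\le c_0\rho .$$
*Then, for every $x^*$ and every initial state,*
$$\mathcal R(t)\le C\sqrt m\,\mathcal R(0)\exp\Big(-c\min\Big\{\alpha\mu,\ \frac{(1-\beta)\rho}{T_*}\Big\}t\Big).$$
*At the largest allowed values of $\alpha$ and $1-\beta$, the time constant is $O\big(\sqrt m\,\chi(\chi+\ln n)T/\rho\big)$.*

*Proof.* **Step I: change of variables.** Put $a=\alpha/\beta\le2\alpha$ and
$$e=x-x^*+aL^\dagger v,\qquad r=\gamma-z .$$
All right-hand sides in this step are evaluated at $[t]$. Since $Le=Lx+av$, $\alpha+a\epsilon=a$ and $\bar z=\bar q$,
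$$\dot e=-Lx-\alpha z-a\epsilon(I-J)\gamma=-Le-aq-a\epsilon(r-Jr-Jq).$$
Write $q_i=H_i(x_i-x^*)$, where $H_i$ is an averaged Hessian with $\mu_iI\preceq H_i\preceq\zeta I$. Then
$$\dot e_i=-(Le)_i-aH_ie_i+a\varpi_i,\qquad\varpi_i=aH_i(L^\dagger v)_i-\epsilon(r_i-\bar r-\bar q).\tag{10}$$

**Step II: a contracting norm.** Let $\phi=\mathbf 1-aL^\dagger(\mu_1,\dots,\mu_n)^\top$. Then $|\phi_i-1|\le a\zeta T\le1/(4\chi)$, and
$$(L\phi)_i+a\mu_i\phi_i=a\mu+a\mu_i(\phi_i-1)\ge\tfrac12a\mu\phi_i .$$
Define $N(e)=\max_i|e_i|/\phi_i$. For $0\le s\le1/(d+a\zeta)$,
$$\begin{aligned}|e_i-s(Le)_i-saH_ie_i|&\le(1-sd_i-sa\mu_i)|e_i|+s\sum_jw_{ij}|e_j|\\&\le(1-sa\mu/2)\,\phi_iN(e).\end{aligned}$$
The hypotheses and $2dT\ge1$ give $h(d+a\zeta)\le1$. Use this bound in (10) with $s=t-[t]$, or let $s\downarrow0$ if $h=0$. If $N(e(t_0))\le R$ at a grid time $t_0$, then as long as $N(\varpi)\le\mu R/8$,
$$N(e(t))\le\tfrac14R+\tfrac34Re^{-a\mu(t-t_0)/2}.\tag{11}$$

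**Step III: closing the loop.** Put $B=400\zeta/\rho$. Suppose that $N(e(t_0))\le R$ and $\|v(t_0)\|\le BR$, with $R>0$. While $N(e)\le2R$ and $\|v\|\le3BR$, we obtain in turn
$$a|(L^\dagger v)_i|\le Cc_0R/\chi,\qquad|x_i-x^*|\le3R,\qquad|q_i|\le3\zeta R,$$
$$\|z\|\le4BR,\qquad|r_i|\le C\sqrt m\,\zeta R .$$
For small $c_0$ it follows that $N(\varpi)\le Cc_0\mu R\le\mu R/8$, and that
$$\|z([t])-v(t)\|\le3\zeta R+10hdBR\le\rho BR/100 .$$
So (11) holds, and (5) holds with $V=BR$. These improve the two provisional bounds, which therefore hold for all $t\ge t_0$. In particular, $\mathcal R(t)\le CR$.

After a time $C\max\{1/(\alpha\mu),\,T_*/(\epsilon\rho)\}$, rounded up to the grid, (5) and (11) restore the starting hypotheses with $R/2$ in place of $R$. Iterate from $R=C\sqrt m\,\mathcal R(0)$. ∎

The next theorem shows that the gain is due to the nonlinearity, and that $T$ is the right network parameter.

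**Theorem 3.** *Let Assumption 2 hold, $m=1$, and $f_i(x)=\frac\mu2(x-b_i)^2$ with $\bar b=0$, so that $x^*=0$. Fix any $\alpha>0$ and $0\le\beta<1$.*

*(a) If both links are ideal and $h\lambda\le\frac12$, then for some $b$ and $x(0)$,*
$$\limsup_{t\to\infty}\,t^{-1}\ln\|x(t)\|\ge-2(1-\beta)\lambda .$$

*(b) There is $b\ne0$ such that, for all links satisfying Assumption 3, every solution with $x(0)=0$ and $(x,z)\to0$ satisfies*
$$\int_0^\infty\|z([t])\|\,dt\ge\frac{T}{4(1-\beta)\overline\kappa}\,\|z(0)\| .$$

*Proof.* (a) Take an eigenvalue $\ell$ of $L$ with $\operatorname{Re}\ell=\lambda$ and $\operatorname{Im}\ell\ge0$. Along its eigenvector, the continuous-time characteristic equation is
$$(s+\ell)(s+\epsilon\ell)+\alpha\mu s=0 .$$
Write the roots as $-\ell u$ and $-\epsilon\ell/u$, with $|u|\ge\sqrt\epsilon$. Then
$$u+\epsilon/u=1+\epsilon+\alpha\mu/\ell .$$
The real part exceeds $1+\epsilon$, so $\operatorname{Re}u>0$ and $|u|>1$. The imaginary part is nonpositive, so $\arg u\in(-\pi/2,0]$. Hence $\arg(\ell/u)\in[\arg\ell,\pi)$ and $\operatorname{Re}(\ell/u)\le\lambda$.

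Thus one root has $\operatorname{Re}s\ge-\epsilon\lambda$. For $h>0$ its multiplier satisfies $|1+hs|\ge1-h\epsilon\lambda\ge e^{-2h\epsilon\lambda}$. The corresponding mode has zero mean and a nonzero $x$-component. Its real or imaginary part gives the required solution, with $b=x(0)-z(0)/\mu$.

(b) Choose $y$ with $\|y\|=1$ and $\|L^\dagger y\|=T$, and set $b=-(y-Jy)/\mu$. Then $v(0)=z(0)=y-Jy$ has norm at most $2$. Since $v\to0$, (2) gives $L^\dagger y=\epsilon\int_0^\infty(I-J)\gamma\,dt$. Therefore $T\le2\epsilon\overline\kappa\int_0^\infty\|z([t])\|\,dt$. ∎

**Remark 2.** By (b), any guarantee $\mathcal R(t)\le K\mathcal R(0)e^{-t/\tau}$ requires $\tau+h\ge T/(4K\overline\kappa)$. For fixed $m,\chi,\rho,\beta$, Theorems 1 and 2 are therefore optimal up to $\ln2n$ on every network, among all sector-bound links. On undirected networks $T\ge1/\lambda$ and $\sigma=\lambda$, so the gain is specific to directed networks.

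Finally, we identify the property of $Q$ that is responsible. Consider one coordinate of the tracker with the states frozen at $x^*$:
$$\dot z=-L\gamma,\qquad\gamma\in g(z),\qquad\bar z=0 .\tag{12}$$
Let $S(t)$ be the supremum of $|z(t)|/|z(0)|$ over solutions with $z(0)\neq0$. Measure the distance of $g$ from linearity, at its most nearly linear scale, by
$$\delta(g)=\inf_{r>0}\ \min_{0\le s\le\overline\kappa}\ \sup_{0\le u\le r}\frac{|g(u)-su|}{r}.$$

**Theorem 4.** *Let $g$ satisfy Assumption 3.*

*(a) If $\delta(g)>0$, there is $c_g>0$ such that, on every network satisfying Assumption 2,*
$$1-\overline\kappa\sigma t\le S(t)\le2e^{-c_g\sigma t}.$$

*(b) If $\delta(g)=0$, then $S(t)\ge e^{-\overline\kappa\lambda t}$ on every such network.*

*Proof.* Every point of the filled graph $\{(u,\ell):\ell\in g(u)\}$ is an ordered pair. Since $u^2=2\int_0^\infty[(u-k)^++(-u-k)^+]\,dk$, Lemma 1 shows that $|z|$ is non-increasing.

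For the lower bound in (a), take $z(0)=y$, a zero-mean unit vector with $|L^\top y|=\sigma$. Then $\frac d{dt}\langle y,z\rangle\ge-\overline\kappa\sigma$.

For (b), fix $t$ and $\delta'>0$. Choose $r>0$ and $s\in[0,\overline\kappa]$ with $|g(u)-su|\le\delta'r$ on $[-r,r]$. There is a real zero-mean unit vector $y$ with $|e^{-stL}y|\ge e^{-s\lambda t}$. Starting from $z(0)=ry/2$, variation of constants gives
$$|z(t)|/|z(0)|\ge e^{-\overline\kappa\lambda t}-4d\sqrt n\,t\delta' .$$
Now let $\delta'\downarrow0$.

It remains to prove the upper bound in (a). Write $\delta=\delta(g)$, $\Lambda=2\overline\kappa/\delta\ge2$, and $r_k=\Lambda^k$ for $k\in\mathbb Z$.

**Step I: a bend at each scale.** Consider the arc of the filled graph from $(r_k,g(r_k))$ to $(r_{k+1},g(r_{k+1}))$. Let $s$ be the slope of its chord. Let $(u_k,\ell_k)$ be a point of the arc at maximal vertical distance $\Delta_k$ from the chord.

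The line through the origin and the right endpoint is within $\overline\kappa r_k$ of $g$ on $[0,r_k]$, and within $\overline\kappa r_k$ of the chord on $[r_k,r_{k+1}]$. Hence $\delta r_{k+1}\le\Delta_k+\overline\kappa r_k$, that is, $\Delta_k\ge\overline\kappa r_k$.

Suppressing the index $k$, define
$$\begin{aligned}
a&=(u_k-z)^+-(r_k-z)^+,&\psi&=(\ell_k-\gamma)^+-(g(r_k)-\gamma)^+,\\
b&=(z-u_k)^+-(z-r_{k+1})^+,&\varphi&=(\gamma-\ell_k)^+-(\gamma-g(r_{k+1}))^+ .
\end{aligned}$$
The points $(u_k-a_i,\ell_k-\psi_i)$ and $(u_k+b_i,\ell_k+\varphi_i)$ lie on the arc. For each $i$, either $a_i=\psi_i=0$ or $b_i=\varphi_i=0$.

Let $\varsigma=1$ if $(u_k,\ell_k)$ is below the chord, and $\varsigma=-1$ otherwise. By extremality, $\varsigma(sa_i-\psi_i)\ge0$ and $\varsigma(\varphi_j-sb_j)\ge0$. If $z_i<r_k$ and $z_j>r_{k+1}$, both equal $\Delta_k$, and $a_i+b_j=r_{k+1}-r_k\ge r_k$. Therefore
$$\begin{aligned}\varsigma(a_i\varphi_j-\psi_ib_j)&=a_i\,\varsigma(\varphi_j-sb_j)+\varsigma(sa_i-\psi_i)\,b_j\\&\ge\overline\kappa r_k^2\,\mathbb 1\{z_i<r_k,\ z_j>r_{k+1}\}.\end{aligned}\tag{13}$$

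**Step II: an interaction functional.** Put $\nu=\sigma/(16\Lambda^6)$ and $P=\nu(\nu I+L)^{-1}$. The matrix $P$ is doubly stochastic, and $LP=PL=\nu(I-P)$. Let
$$\mathcal E(y,y')=\tfrac12\langle y,(L+L^\top)y'\rangle,\qquad\mathcal E(y)=\mathcal E(y,y)=\tfrac12\sum_{i,j}w_{ij}(y_i-y_j)^2 .$$
By Lemma 1, $\dot a+L\psi$ and $\dot b+L\varphi$ are each a difference of two defects. The total mass of each defect, over all nodes and times, is at most $M_k=\sum_i(z_i(0)-r_k)^+$. Using $\langle a,\varphi\rangle=\langle\psi,b\rangle=0$, we get
$$\frac d{dt}\langle a,Pb\rangle=\nu\sum_{i,j}P_{ij}(a_i\varphi_j-\psi_ib_j)-2\mathcal E(\psi,Pb)+\mathrm{err}_k .\tag{14}$$
Since $0\le a_i,b_i\le r_{k+1}$, we have $\int_0^\infty|\mathrm{err}_k|\,dt\le4r_{k+1}M_k$ and $0\le\langle a,Pb\rangle\le r_{k+1}M_k$.

Next, $\mathcal E(Pb)=\nu\langle Pb,b-Pb\rangle\le\nu|b|^2/4$. With $\theta=\overline\kappa/(16\Lambda^6)$, the Cauchy–Schwarz inequality gives
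$$2|\mathcal E(\psi,Pb)|\le\theta\nu|b|^2+\mathcal E(\psi)/(4\theta).$$

We now sum over scales. The truncations for different $k$ use non-overlapping intervals, so
$$\sum_k|b|^2\le|z^+|^2,\qquad\sum_k\mathcal E(\psi)\le\mathcal E(\gamma).$$
A geometric sum gives $\sum_kr_{k+1}M_k\le2\Lambda|z(0)^+|^2$. With $G(u)=\int_0^ug$, we have $\frac d{dt}\sum_iG(z_i)=-\mathcal E(\gamma)$, and hence $\int_0^\infty\mathcal E(\gamma)\,dt\le\overline\kappa|z(0)|^2/2$.

Multiply (14) by $\varsigma$, integrate, use (13), and sum over $k$. Add the same estimate for $-z$. The result is
$$\nu\overline\kappa\int_0^t\sum_{i,j}P_{ij}\Phi(z_i,z_j)\,d\tau\le(10\Lambda+4\Lambda^6)|z(0)|^2+\theta\nu\int_0^t|z|^2\,d\tau,\tag{15}$$
where
$$\Phi(u,u')=\sum_kr_k^2\big(\mathbb 1\{u<r_k,\ u'>r_{k+1}\}+\mathbb 1\{-u<r_k,\ -u'>r_{k+1}\}\big).$$

**Step III: the left side controls $|z|^2$.** We claim that
$$\Phi(u,u')+\Phi(u',u)\ge\frac{\max\{u^2,u'^2\}-\Lambda^2uu'}{2\Lambda^6}.$$
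By symmetry assume $u'\ge|u|$ and $u'>0$. If $u\ge u'/\Lambda^2$, the right side is nonpositive. Otherwise, the index $k$ with $r_{k+1}<u'\le r_{k+2}$ contributes at least $u'^2/\Lambda^4$ to the left side, which is enough. Summing the claim and using $\bar z=0$ gives
$$\sum_{i,j}J_{ij}\Phi(z_i,z_j)\ge|z|^2/(4\Lambda^6).$$

For zero-mean $y$ we have $|(\nu I+L)y|\ge|Ly|\ge\sigma|y|$. So $P-J$ has spectral norm at most $\nu/\sigma$. Its column sums vanish, and therefore
$$\begin{aligned}\big|\langle\mathbb 1_{z<r_k},(P-J)\mathbb 1_{z>r_{k+1}}\rangle\big|&=\big|\langle\mathbb 1_{z\ge r_k},(P-J)\mathbb 1_{z>r_{k+1}}\rangle\big|\\&\le\frac\nu\sigma\,\#\{i:z_i\ge r_k\}.\end{aligned}$$
Multiply by $r_k^2$ and sum over $k$ and both signs. Replacing $J$ by $P$ then costs at most $2(\nu/\sigma)|z|^2$, so
$$\sum_{i,j}P_{ij}\Phi(z_i,z_j)\ge|z|^2/(8\Lambda^6).$$
The left side of (15) is thus at least $2\theta\nu\int_0^t|z|^2d\tau$. As $|z|$ is non-increasing,
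$$\theta\nu t\,|z(t)|^2\le5\Lambda^6|z(0)|^2 .$$
So $|z|$ halves within time $20\Lambda^6/(\theta\nu)$, which is $1/\sigma$ times a constant depending only on $g$. Iteration completes the proof. ∎

## 4. Worked Examples

### 4.1. Directed Ring

Let $L=I-\Pi$, where $\Pi$ is the cyclic shift. Direct multiplication verifies that $L^\dagger=\sum_{k=0}^{n-1}\frac{n-1-2k}{2n}\Pi^k$. Hence
$$T\le n/4,\qquad\sigma=2\sin(\pi/n),\qquad\lambda=1-\cos(2\pi/n).$$
Fix $m$, $\chi$ and an admissible $\rho$. Theorems 1 and 2 then allow an Euler step $h$ that does not depend on $n$. The worst-case costs compare as follows.

| State link | Tracker link | Rounds per digit | Final error |
|---|---|---|---|
| ideal | ideal | $\Omega(n^2)$ for all $\alpha$, $\beta$ and $h\le1$ | zero, when stable |
| $Q$ | $Q$ | $O(n\ln n)$ | $O(\rho\lvert x^*\rvert)$ |
| ideal | $Q$ | $O(n\ln n)$ with momentum | zero |

The dependence on $\rho$ can be found exactly for (12) with $g=Q$. Lemma 2 with $p=0$ reduces $\|z\|$ by a factor four in time $O(n/\rho)$. Conversely, start from $z_j(0)=\cos(2\pi j/n)$. Then $\|z\|\le1$, and the first normalized Fourier coefficient starts at modulus $\frac12$. This modulus decreases at speed at most $\lambda+\rho\sigma$, so $\|z\|\ge\frac14$ until time $1/(4\lambda+4\rho\sigma)$.

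For $n\ge1/\rho$ the worst-case time is therefore $\Theta(n/\rho)$. On large rings, a coarser quantizer is faster.

### 4.2. Directed Torus

On $(\mathbb Z/N\mathbb Z)^2$, give the two positive coordinate directions the weights $1/\sqrt2$ and $1-1/\sqrt2$. Then $\lambda=\Theta(N^{-2})$, while $\sigma=\Theta(N^{-4/3})$ by [19, Theorem 2.5]. By Theorem 4, every link with $\delta(g)>0$ lowers the halving time of (12) from $\Theta(N^2)$ to $\Theta(N^{4/3})$.

### 4.3. Quantization versus Clipping

Every interval $[0,r)$ contains a jump of $Q$ of size at least $\rho r/2$, so $\delta(Q)\ge\rho/4$. Jumps are not needed. The bi-Lipschitz map $u\mapsto u(2+\sin\ln|u|)$ is nonlinear and invariant under scaling by $e^{2\pi}$, so it also has $\delta>0$.

Clipping has $\delta=0$, as does every link map differentiable at the origin. The two nonlinearities that [1] treats together thus fall on opposite sides of Theorem 4.

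## 5. Conclusions

### 5.1. Concluding Remarks

On a directed network, logarithmic quantization changes the parameter that governs HBNP-GT. Ideal links are limited by the spectral gap. Quantized links work on the time scale of time averages, although no node computes a time average. On the ring the gain is a factor $n/\ln n$, and momentum makes it compatible with exact convergence.

### 5.2. Future Research

The results concern scaling with the network. The constants, especially the powers of $\rho$ in Theorem 1, are conservative, and we make no claim about small networks. We have not determined whether the factor $\ln n$ is necessary, or whether Theorem 2 holds without momentum. It is also open whether every link with $\delta(g)>0$ accelerates the full optimization loop, and what replaces $T$ on switching networks.
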